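# Orienteering with Time Windows on a Line: An Approximation Scheme for Any Number of Vehicles and Depots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orienteering with time windows for a fleet of identical vehicles on a line. Each vehicle has its own depot, each request has a weight and one arbitrary time window, and service is instantaneous. The goal is to maximize the weight of the requests served. The standard way to pass from one vehicle to many is maximum coverage with group budgets, which loses a constant factor even with an exact algorithm for one vehicle. We show that on a line this loss can be avoided. We give a randomized polynomial time approximation scheme in which the number of vehicles is part of the input. The best published ratio that we know of is $O(\sqrt{\log n/\log\log n})$. The scheme has two parts: (i) an almost lossless rounding of a linear program over overlapping teams of constantly many vehicles, and (ii) an oracle for one team, based on a treewidth reduction in which the routes themselves are never cut. If each request can be served only by a given subset of the vehicles, the approximation threshold is $\frac{e}{e-1}$.

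## 1 Introduction

In *orienteering with time windows*, a vehicle leaves a depot and travels at unit speed in a metric space. There are $n$ weighted requests, and a request is served if its location is visited during its time window. The objective is to serve the largest possible weight. With several vehicles a request still counts only once, so the routes have to be coordinated.

Chekuri and Kumar [5] introduced *maximum coverage with group budget constraints* (MCG) for problems of this kind. Each vehicle defines a group, consisting of the sets of requests that it can serve, and one set is chosen from each group. Given an $\alpha$-approximate oracle for one group, their greedy algorithm has ratio $\alpha+1$. (Our approximation ratios are at least 1.) With a weighted oracle, the configuration LP gives a ratio arbitrarily close to $\frac{e}{e-1}\alpha$ [8]. For general set systems the factor $\frac{e}{e-1}$ cannot be removed unless P = NP [7].

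Identical vehicles on a line have more structure, since they can exchange routes wherever they meet. If every window is a single instant, this turns the problem into a minimum cost flow. Longer windows can be visited many times, and a flow does not detect the repeated visits. We show that the exchange property is nevertheless enough to remove the loss incurred by MCG.

**Multiple Depot Orienteering on a Line (MDOL):** We are given $k$ vehicles, each with a depot on the real line. Request $j$ has a location $x_j$, a closed time window and a weight $w_j\ge0$. All data are rational. Each vehicle starts at its depot at time 0, moves at speed at most 1, and may end anywhere. Service takes no time. The objective is to maximize the total weight of the requests served by at least one vehicle.

Tsitsiklis [16] proved that the case $k=1$ is strongly NP-hard, and Bar-Yehuda, Even and Shahar [3] gave an $O(\log n)$ approximation for it. In general metrics, the $O(\log^2n)$ ratio of Bansal et al. [2] for one vehicle was recently improved to $O(\sqrt{\log n/\log\log n})$ by Zhao and Xiao [17], who also rule out a constant ratio there unless P = NP. Their algorithm together with MCG gives the best published ratio for MDOL that we know of. For one vehicle, better guarantees are known for unit length windows [9], when windows may be violated [10], and on a cycle traversed in one direction [4].

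We give a randomized $(1+\epsilon)$-approximation for MDOL. For every fixed $\epsilon>0$ its running time is polynomial in the input size, including $k$.

**From Teams to Fleets:** We cover the fleet by overlapping teams of $\mathrm{poly}(1/\epsilon)$ vehicles, and write an LP in which each team is a group. A solution can be described by its height function, which counts the vehicles on one side of each point of space-time. Averaging height functions preserves feasibility, but crossings in opposite directions cancel. We add a bounded periodic correction, so that near a typical request the average follows a single sampled team. This is a discrete analogue of lamination in the calculus of variations [6]. The rounding uses only the fact that routes are closed under pointwise minimum and maximum.

**An Oracle for One Team:** We charge each request to the interval between two consecutive visits to its location. These intervals are chords of a planar graph that contains the routes. As in Baker's method [1], we give up a small fraction of the weight to obtain bounded treewidth. Baker's layering does not apply directly, because we can delete neither the edges of the routes nor the chords that keep neighboring routes in order. We prove a deletion theorem that protects both. The subsequent dynamic program is similar in spirit to the treatment of automata with several stacks by Madhusudan and Parlato [13].

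**Eligibility Constraints:** For the repairmen problem, [5] also allows a request to specify which vehicles may serve it. With this addition to MDOL we obtain the ratio $\frac{e}{e-1}+\epsilon$, and any ratio below $\frac{e}{e-1}$ is NP-hard. Thus the scheme needs the vehicles to be interchangeable.

The exponent in our running time is exponential in $1/\epsilon$, and we have made no effort to reduce it. The scheme does not cover service times or vehicles of different speeds.

## 2 Rounding Algorithm for Fleets

We assume that $1/\epsilon\ge20$ is an integer. We use the constants

$$\Lambda=\frac{2}{\epsilon^2},\quad M=\frac{24}{\epsilon^3},\quad R=\frac{M\Lambda}{\epsilon},\quad P=\frac{10M^2R}{\epsilon},\quad \eta=\frac{\epsilon}{R},\quad Q=\frac{8PM}{\eta},\quad B=\frac{3QM(\Lambda+3)}{\epsilon}.$$

### 2.1 The Discrete Version and Its Relaxation

Section 4.1 reduces MDOL to the following problem, with $k$ a multiple of $B$. We are given numbers $\tau_0\le\dots\le\tau_T$ and $\xi_0\le\dots\le\xi_m$. The indices $0,\dots,m$ are called *rows*. A *route* is a map $y$ from $\{0,\dots,T\}$ to the rows such that $|\xi_{y(t+1)}-\xi_{y(t)}|\le\tau_{t+1}-\tau_t$ for all $t<T$. The pointwise minimum and maximum of two routes are routes. Vehicle $v$ starts in row $s_v$, where $s_1\le\dots\le s_k$.

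A *level* is one of the numbers $\frac12,\frac32,\dots,m-\frac12$. A *point* is a pair $p=(t,\ell)$ of an integer time and a level. The route $y$ is *below* $p$ if $y(t)<\ell$. Request $j$ has a weight $w_j$ and a *window* of points $\{(t,\ell_j):r_j\le t\le d_j\}$. We write $p_j=(r_j,\ell_j)$. A route *serves* $j$ if it is below some, but not all, points of the window.

A *plan* for a set of consecutive vehicles gives each of them a route from its starting row, such that $y_v\le y_{v+1}$ at all times. Let $\mathrm{OPT}'$ be the largest weight served by a plan for all $k$ vehicles. The ordering has a simple consequence:

$(*)$ If a plan serves $j$, then so does its last route below $p_j$ or its first route not below $p_j$.

For $g=0,\dots,k/B$, *team* $g$ consists of the vehicles $v\in\{1,\dots,k\}$ with $(g-1)B<v\le(g+1)B$. Each vehicle is in two teams. Let $G_g$ be the set of plans for team $g$. For $Y\in G_g$ define the *height*

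$$h_Y(p)=\max\{0,(g-1)B\}+(\text{number of routes of }Y\text{ below }p).$$

Let $a_g(h)=(1-|h-gB|/B)^+$, where $x^+=\max\{x,0\}$. For every $h\in[0,k]$ the numbers $a_g(h)$ sum to 1, and at most two are positive. For $Y\in G_g$ put

$$A_j(Y)=a_g(h_Y(p_j)),\qquad \mathrm{val}(Y)=\sum_{j\text{ served by }Y}w_j\,(A_j(Y)-4\epsilon)^+ .$$

The *team LP* maximizes $\sum_Yz_Y\,\mathrm{val}(Y)$ over $z\ge0$, subject to $\sum_{Y\in G_g}z_Y=1$ for each team $g$, and

$$\sum_Yz_YA_j(Y)\le1,\qquad\sum_{Y:A_j(Y)>0}z_Y\le2\qquad\text{for each request }j.\tag{1}$$

**Lemma 1.** *The optimum of the team LP is at least $(1-8\epsilon)\mathrm{OPT}'$.*

*Proof.* Restrict an optimal plan to each team. If $h$ routes of the optimal plan are below $p_j$, then its restriction $Y$ to team $g$ has $A_j(Y)=a_g(h)$. Hence (1) holds. If $a_g(h)>0$, then team $g$ contains those of the vehicles $h,h+1$ that exist. By $(*)$ it serves $j$ whenever the optimal plan does. So each served request contributes at least $(1-8\epsilon)w_j$. □

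### 2.2 The Algorithm

Fix a feasible solution $z$ of the team LP. It gives a distribution over the plans of each team. The vector $h(p)$ and the function $\Phi$ are defined after the algorithm.

Algorithm **Laminate**

1. For each round $\nu=1,\dots,M$, pick a uniform offset $o\in\{0,\dots,B-1\}$. For each team $g$, let $i=(\nu,g)$ and draw a plan $Y_i\in G_g$ from $z$. Put $L_i=(g-1)B+o$ and $U_i=L_i+B$. *Squad* $i$ consists of the routes that $Y_i$ gives to the vehicles with $L_i<v\le U_i$.
2. For each squad $i$ pick a uniform $\theta_i\in\{0,\dots,P-1\}$. For each set $A$ of squads with $1\le|A|\le2M$ pick a uniform $\rho_A\in\{0,\dots,|A|-1\}$.
3. Pick a uniform $\omega\in(0,1)$. Give vehicle $v$ the route that is below exactly those points $p$ with $\Phi(h(p))\ge v-\omega$.
4. Each vehicle, with probability $\epsilon$, discards this route. It then picks one of its two teams uniformly, draws a new plan for that team from $z$, and follows its own route in that plan.

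All random choices are independent. The squads of one round partition the vehicles. Let

$$h_i(p)=L_i^++(\text{number of routes of squad }i\text{ below }p),\qquad h(p)=(h_i(p))_i .$$

Thus $h_i(p)$ is the number in $[L_i,U_i]$ nearest to $h_{Y_i}(p)$. We define $\Phi$ on all integer vectors $h$ with $L_i^+\le h_i\le\min\{U_i,k\}$.

For $1\le|A|\le2M$ and any real vector $h$, let

$$u_A(h)=\min\Big\{u\in\mathbb R:\sum_{i\in A}\Big\lfloor\frac{u-h_i-\theta_i}{P}\Big\rfloor\ge\rho_A\Big\},$$

$$\chi_A(h)=\frac{|A|}{M}\big(u_A(h)-u_A(0)\big)-\frac1M\sum_{i\in A}h_i .$$

For all other sets $A$ let $\chi_A=0$. The *activity* of squad $i$ is

$$\alpha_i(h)=\min\{1,\ (h_i-L_i)/Q,\ (U_i-h_i)/Q\}.$$

Let $\pi_h(A)=\prod_{i\in A}\alpha_i(h)\prod_{i\notin A}(1-\alpha_i(h))$. This is a probability distribution on sets of squads. Finally,

$$\Phi(h)=\frac1M\sum_i(h_i-L_i^+)+(1-\eta)\sum_A\pi_h(A)\,\chi_A(h).\tag{2}$$

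The first term is the average height of the $M$ rounds, and the second is the correction. Only sets of size at most $2M$ contribute, so $\Phi$ can be evaluated in polynomial time.

The next lemma says that $u_A$ stays close to an average, yet locally follows one coordinate. Call $A$ *separated at* $h$ if the numbers $h_i+\theta_i$, $i\in A$, are at pairwise distance more than $2R$ modulo $P$.

**Lemma 2.** *(a) $u_A$ is nondecreasing in $h$, and $|\chi_A|\le4P$. If all $h_i$ with $i\in A$ are equal, then $\chi_A(h)=0$.*

*(b) If $A$ is separated at $h$, then $\rho_A$ selects a uniformly distributed $i^*\in A$ such that $u_A(h')-u_A(h)=h'_{i^*}-h_{i^*}$ whenever $\|h'-h\|_\infty\le R$.*

*Proof.* (a) Monotonicity is clear, and adding a constant to all $h_i$ adds it to $u_A$. Let $\bar u$ be the average of $h_i+\theta_i$ over $A$. The sum defining $u_A$ is negative for $u<\bar u$, and exceeds $|A|$ for $u=\bar u+2P$. So $\bar u\le u_A(h)\le\bar u+2P$. Applying this to $h$ and to $0$ gives $|\chi_A(h)|\le2P|A|/M\le4P$.

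(b) As a function of $u$, the sum jumps by 1 at each point of $h_i+\theta_i+P\mathbb Z$, for $i\in A$. These points are distinct, and any $|A|$ consecutive ones belong to different squads. Let $i^*$ be the owner of the jump at which the sum reaches $\rho_A$. It is uniform in $A$. Moving from $h$ to $h'$ shifts each jump by at most $R$. No two jumps pass each other, so the same jump is selected. □

**Lemma 3.** *Step 3 gives each vehicle a route from its starting row. The number of these routes below $p$ is $\lfloor\Phi(h(p))+\omega\rfloor$.*

*Proof.* We first show that $\Phi$ is nondecreasing. Raise $h_i$ by 1. The first term of (2) gains $1/M$, and each $\chi_A$ loses at most $1/M$. The activity $\alpha_i$ changes by at most $1/Q$, which changes the weighted sum by at most $8P/Q$. The net gain is at least $\eta/M-8P/Q=0$.

For $H\in\{0,\dots,k\}$, let $h^H_i$ be the number in $[L_i,U_i]$ nearest to $H$. At $h^H$ every squad of positive activity has height $H$, so the correction vanishes and $\Phi(h^H)=H$. The smallest and largest vectors are $h^0$ and $h^k$, hence $0\le\Phi\le k$.

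It follows that the condition $\Phi(h(p))\ge v-\omega$ is a nonconstant monotone Boolean function of the conditions "$y$ is below $p$", where $y$ ranges over the routes of the squads. This function does not depend on $p$. Writing it as an OR of ANDs expresses the route of $v$ as a minimum of maxima of routes, so it is a route.

Now let $p$ be a point at time 0 with $H$ starting rows below it. Then $h(p)=h^H$, so the route of $v$ is below $p$ exactly when $v\le H$. Hence it starts in row $s_v$. The formula for the number of routes is immediate. □

### 2.3 The Probability of Serving a Request

Fix a request $j$ and define

$$f_j=\sum_{Y\text{ serves }j}z_Y\,(A_j(Y)-4\epsilon)^+,\qquad\mu_j=\sum_Yz_Y\cdot(\text{number of routes of }Y\text{ serving }j).$$

The value of $z$ is $\sum_jw_jf_j$, and $f_j\le1$ by (1).

**Lemma 4.** *If $\mu_j\le\Lambda$, then the routes of Step 3 serve $j$ with probability at least $(1-2\epsilon)f_j$.*

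*Proof.* Write $p=p_j$ and $h=h(p)$, and let $A=\{i:\alpha_i(h)>0\}$. The route of vehicle $v$ in squad $i$ is a *border route* if $v\le L_i+Q$ or $v>U_i-Q$.

Fix a squad $i$, and condition on its plan $Y_i$, which we assume serves $j$. Call $i$ *good* if the following hold.

1. $L_i+Q<h_i<U_i-Q$, every other squad has activity 0 or 1 at $h$, and no border route of another squad serves $j$.
2. At most $R$ routes of other squads serve $j$.
3. $|A|\le(1+\epsilon)M$.
4. $A$ is separated at $h$.

We claim that $i$ is good with probability at least $A_j(Y_i)-4\epsilon$.

For a fixed plan $Y$, the random offset gives its squad a range $(L,U]$ containing $h_Y(p)$ with probability exactly $A_j(Y)$. For squad $i$, at most $2Q+1$ of these offsets violate the first part of condition 1. Another squad with plan $Y$ has fractional activity for at most $2Q$ offsets, and only if $A_j(Y)>0$. A given route of a plan is a border route for at most $2Q$ offsets. By (1), condition 1 therefore holds with probability at least

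$$A_j(Y_i)-\frac{2Q+1}{B}-\frac{2Q}{B}M(2+\Lambda)\ \ge\ A_j(Y_i)-\epsilon .$$

By Markov's inequality, condition 2 fails with probability at most $M\Lambda/R=\epsilon$.

The rounds contribute independently to $|A\setminus\{i\}|$. By (1) each contribution has mean at most 1. Given the offset, it is a sum of independent indicators of total mean at most 2, so its second moment is at most 6. By Chebyshev's inequality, condition 3 fails with probability at most $6M/(\epsilon M/2)^2=\epsilon$.

When condition 3 holds, condition 4 fails with probability at most $2M^2(4R+1)/P\le\epsilon$ over the choice of $\theta$. This proves the claim.

Suppose now that $i$ is good and that Lemma 2(b) selects $i^*=i$. Given all choices other than $\rho_A$ and $\omega$, this selection has probability $1/|A|$. By $(*)$, squad $i$ serves $j$. Its routes are ordered, so some point $q$ of the window has $h_i(q)\ne h_i$. Assume $h_i(q)>h_i$; the other case is symmetric.

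Let $h'$ be $h(q)$ with its $i$th coordinate replaced by $h_i+1$. By monotonicity, $\Phi(h(q))\ge\Phi(h')$. By condition 1, every squad whose height differs in $h$ and $h'$ has activity 1 at both. Hence $\pi_h$ and $\pi_{h'}$ are both concentrated on $A$, and $h'-h$ is supported on $A$. By condition 2, $\sum_{i'\ne i}|h'_{i'}-h_{i'}|\le R$. From (2) and Lemma 2(b),

$$\Phi(h')-\Phi(h)=(1-\eta)\frac{|A|}{M}+\frac{\eta}{M}\sum_{i'\in A}(h'_{i'}-h_{i'})\ \ge\ (1-2\epsilon)\frac{|A|}{M}.$$

The last quantity is at most 1 by condition 3. By Lemma 3, with at least this probability over $\omega$, the numbers of routes below $p$ and below $q$ differ. In that case $j$ is served.

So, given $Y_i$, the probability that $i$ is good, $i$ is selected and $j$ is served is at least $(1-2\epsilon)(A_j(Y_i)-4\epsilon)^+/M$. These events are disjoint for different squads. Averaging over $Y_i$ and summing over the teams and the $M$ rounds proves the lemma. □

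**Theorem 1.** *For fixed $\epsilon$, given an explicit feasible solution $z$ of the team LP,* **Laminate** *runs in polynomial time. The expected weight that it serves is at least $1-3\epsilon$ times the value of $z$.*

*Proof.* If $\mu_j\le\Lambda$, apply Lemma 4; a serving route survives Step 4 with probability $1-\epsilon$. Otherwise, the vehicles serve $j$ through new routes in Step 4 independently, with probabilities that sum to $\epsilon\mu_j/2\ge1/\epsilon$. Then $j$ is served with probability at least $1-e^{-1/\epsilon}\ge(1-\epsilon)f_j$. □

## 3 An Oracle for One Team

To solve the team LP we must optimize over the plans of one team. We first prove a statement about planar graphs, and then use it in a dynamic program.

### 3.1 Deleting Chords

A *ladder* is a graph whose vertices lie on the horizontal axis and are divided, from left to right, into *strands* $J_1,\dots,J_b$. Consecutive vertices are joined along the axis. The other edges are *chords*. A chord has a nonnegative weight and is drawn as a semicircle on one side of the axis. We identify it with the closed interval between its ends. Chords on the same side have distinct ends and are nested or disjoint. Every chord is of one of two kinds.

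- A *pocket* has both ends in one strand.
- A *rung* joins $J_v$ to $J_{v+1}$. It lies above the axis for odd $v$ and below it for even $v$.

We will obtain bounded treewidth by deleting pockets only. Let $W$ be the total weight of the pockets, and let

$$\delta=\epsilon/14,\qquad q=\lceil\delta^{-1}\ln(2/\delta)\rceil,\qquad K=b(3q)^{2q},\qquad C=(4q+2)(K+1)+1 .$$

**Corridors:** We partition the chords into *corridors*, numbered in order of creation. A corridor is created by choosing a side and a non-vertex point of the axis, called its *tip*. It consists of all unassigned chords on that side that contain the tip, and it must be nonempty.

We first place tips between consecutive strands. This puts the rungs, and nothing else, into at most $b-1$ *rung corridors*. We then repeatedly create a corridor of maximum weight. The weights $W_c$ of these *pocket corridors* are nonincreasing. For a pocket corridor $c$, the chords of corridors $c,c+1,\dots$ that contain any given point weigh at most $W_c$ on each side.

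The *span* of a corridor is its outermost chord. It contains no end of an earlier chord on the same side, since it would then contain that chord's tip. The *parent* of $c$ is the latest earlier corridor on the same side whose span contains that of $c$, if one exists.

For each $c$ fix a decreasing homeomorphism $\phi_c$ of its span that is an involution, fixes the tip, and exchanges the ends of every chord of $c$. The pairs $\{x,\phi_c(x)\}$ with $x\ne\phi_c(x)$ are the *arcs* of $c$. We draw them as semicircles on the side of $c$. They include the chords of $c$.

An arc of a corridor $c\le\sigma$ is *alive at stage* $\sigma$ if neither end lies in the span of a corridor $c'$ on the same side with $c<c'\le\sigma$. It is then alive at all stages from $c$ to $\sigma$. The chords of $c$ are alive at every stage from $c$ on. Arcs on one side that are alive at the same stage are disjoint semicircles. So we can follow living arcs, alternately above and below the axis, in a unique way. We call such a walk a *thread*.

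The *singular points* of $c$ are its tip, the two ends of its span, and the images of these ends under the map $\phi$ of its parent. There are at most five.

**Lemma 5.** *Let $I$ be an interval with no singular point of the corridors $1,\dots,\sigma$. On each side, either no point of $I$ has an arc alive at stage $\sigma$, or all do and these arcs belong to one corridor.*

*Proof.* We use induction on $\sigma$. Only the side of $\sigma$ is affected at stage $\sigma$. Let $D$ be the span of $\sigma$. Either $I\subseteq D$, and all points of $I$ get arcs of $\sigma$, or $I$ is disjoint from $D$. The only arcs that die are those of the parent $c$ with an end in $D$. Their other ends lie in $\phi_c(D)$. Since $I$ is contained in $\phi_c(D)$ or disjoint from it, all of its arcs die or none do. □

**Towers:** A *tower* at stage $\sigma$ consists of disjoint closed intervals $I_0,\dots,I_K$ and corridors $c_1,\dots,c_K\le\sigma$ on alternating sides. We require that $\phi_{c_i}(I_{i-1})=I_i$, and that all these arcs from $I_{i-1}$ to $I_i$ are alive at stage $\sigma$. These arcs form the $i$th *tier*. Each point of $I_0$ starts a thread through all the tiers, called a *column*.

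**Lemma 6.** *We can delete pockets of total weight at most $4\delta W$ so that the following holds for every tower at every stage. The interval $I_0$ can be split into at most $4q+1$ intervals such that, for each of them, some tier has no surviving chord in the corresponding columns.*

*Proof.* Let $c$ be a pocket corridor. In this proof, the thread of an arc of $c$ means its thread at stage $c$. Two distinct arcs of $c$ *conflict* if one is among the next $q$ arcs of $c$, in either direction, on the thread of the other.

Order the arcs of $c$ from the outside in, and divide them into *blocks* as follows. Starting at the first chord, take a longest conflict-free interval of arcs that ends at a chord. This is a *full* block. The arcs after it and before the next chord (or the tip) form an *empty* block. Repeat from the next chord. By maximality, a conflict-free interval cannot meet three full blocks. So it meets at most five blocks.

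Mark each pocket corridor and each full block independently with probability $\delta$. Delete a chord $e$ of a pocket corridor $c$ in each of the following cases.

1. Its corridor or its block is marked.
2. In one of the two directions, the thread starting with $e$ meets at least $q$ distinct pocket corridors, and the first $q$ are unmarked.
3. In one of the two directions, the next $q$ arcs of $c$ on the thread exist, are distinct, and lie in unmarked full blocks.

The arcs in case 3 conflict pairwise, so their blocks are distinct. Hence $e$ is deleted with probability at most $2\delta+4(1-\delta)^q\le4\delta$. Fix an outcome that deletes weight at most $4\delta W$.

Suppose first that a tower uses at least $2q$ distinct pocket corridors. Take a tier of its latest corridor $c$. The columns are threads at stage $c$, and in one direction from this tier they meet at least $q$ pocket corridors. If one of the first $q$ is marked, a tier of that corridor has no surviving chord. Otherwise case 2 deletes all chords in the chosen tier of $c$.

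Suppose next that the tower uses fewer than $2q$ pocket corridors. We claim that in some sequence of consecutive tiers, the latest corridor is a pocket corridor and occurs at least $3q$ times. A thread that uses only rung corridors moves monotonically through the strands, so it has fewer than $b$ arcs. If the claim fails, we can split any sequence at the tiers of its latest pocket corridor into at most $3q$ parts. By induction, a sequence with $d$ distinct pocket corridors then has fewer than $b(3q)^d$ tiers. This contradicts the choice of $K$.

Take such a sequence, with latest corridor $c$, and let $F_1,\dots,F_{3q}$ be successive tiers of $c$ in it. Within the sequence the columns are threads at stage $c$. Each of $F_{q+1},\dots,F_{2q}$ is conflict-free, because the arcs that conflict with one of its arcs lie in other tiers. Each therefore meets at most five blocks. Split $I_0$ into at most $4q+1$ intervals, over each of which every one of these $q$ tiers stays in one block.

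Consider one interval. If one of the $q$ blocks is empty or marked, its tier has no surviving chord there. Otherwise case 3 deletes every chord of $F_q$ over this interval. □

Subdivide the axis edges so that all singular points are vertices. Let $H_\sigma$ be the plane graph formed by the axis edges and the chords of corridors $1,\dots,\sigma$ that survive Lemma 6.

**Lemma 7.** *If $H_\sigma$ has $C$ vertex-disjoint nested cycles, then the closed disk $\Delta$ bounded by the outermost one contains a singular point of one of the corridors $1,\dots,\sigma$.*

*Proof.* Suppose not, and let $x_0$ be a vertex of the innermost cycle. Any curve from $x_0$ to the outside of $\Delta$ meets all $C$ cycles. We construct one that meets fewer.

Enlarge each component of the intersection of $\Delta$ with the axis slightly. This gives disjoint closed intervals, called *tracks*, whose ends lie outside $\Delta$ and to which Lemma 5 applies. All threads below are at stage $\sigma$. The interior of a living arc meets $H_\sigma$ only if the arc is an edge of $H_\sigma$. So a thread of at most $K$ arcs meets at most $K+1$ of the cycles.

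Follow a thread $x_0,x_1,\dots$ for up to $K$ arcs, starting above the axis. It stays in $\Delta$. Suppose it stops early at $x_i$. By Lemma 5 the track of $x_i$ has no living arc on the required side. We can then leave $\Delta$ by running next to the track on that side, without meeting another cycle. This is impossible, so the thread reaches $x_K$.

The points $x_0,\dots,x_K$ lie in distinct tracks. Otherwise choose $x_i$ and $x_{i'}$ in one track with $i'-i>0$ minimum. If $i'=i+1$, the track contains a tip, which is a singular point. If $i'>i+1$, the thread from $x_i$ to $x_{i'}$ and the axis segment between these points form a simple closed curve in $\Delta$. The track of $x_{i+1}$ crosses this curve exactly once, although both of its ends are outside $\Delta$. This contradicts the Jordan curve theorem.

Now slide $x_0$ to the right. By Lemma 5 the thread moves continuously and keeps its sequence of corridors. Stop when one of its points reaches an end of its track. The intervals swept out form a tower whose last column contains a point outside $\Delta$.

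Split $I_0$ as in Lemma 6, and take the columns at the ends of the resulting intervals. There are at most $4q+2$ of them. Join consecutive ones along the apexes of the semicircles of a tier that has no surviving chord between them. These connections meet no further cycle. We have reached the outside of $\Delta$ while meeting at most $(4q+2)(K+1)<C$ cycles. □

A planar graph with no $r\times r$ grid minor has treewidth at most $6r$ [15]. We use the following standard consequence.

**Lemma 8.** *Let a plane graph have $s\ge1$ terminal vertices. Suppose that for any $C$ vertex-disjoint nested cycles, the closed disk bounded by the outermost one contains a terminal. Then the treewidth is $O(C\sqrt s)$.*

*Proof.* Otherwise the graph contains a subdivided wall whose order is a large constant times $C\sqrt s$. Choose $s+2$ disjoint subwalls in its interior, each large enough to have $C$ disjoint concentric cycles. A wall has a unique embedding in the sphere, so these subwalls occupy disjoint disks. One of the disks contains neither a terminal nor the point at infinity, a contradiction. □

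**Theorem 2.** *From any ladder with $b$ strands we can delete pockets of total weight at most $\epsilon W$ so that the remaining graph has treewidth at most $\kappa=b^2\,2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}$.*

*Proof.* Apply Lemma 6. We then build a tree decomposition by the recursive method of Robertson and Seymour [14], deleting more pockets as we go.

A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves at most half of the terminals in each component. Choose $S=O(C^2/\delta^2)$, with $S\ge5b$, so that Lemma 8 with at most $3S$ terminals gives such a separator of size at most $\delta S$.

For a vertex $x$, let $\beta(x)$ be the first corridor of which $x$ is a singular point, or $\infty$ if there is none. Let $\beta(U)=\min_{x\in U}\beta(x)$. A recursive call receives disjoint vertex sets $U,Z$ with $|Z|\le2S$ such that:

- (i) every surviving edge with one end in $U$ has its other end in $U\cup Z$;
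- (ii) if a surviving chord has an end in $U$ and its corridor is at least $\beta(U)$, then all vertices in its interval belong to $U\cup Z$.

It returns a tree decomposition of the surviving graph on $U\cup Z$ whose root bag contains $Z$. In the first call, $Z$ is the set of singular points of the rung corridors and $U$ consists of all other vertices.

If $|U|\le S$, return a single bag. Otherwise let $N$ consist of $S$ vertices of $U$ with the smallest values of $\beta$. Let $\sigma=\beta(U\setminus N)-1$, or the last corridor if this is infinite. Let $H$ be the surviving subgraph of $H_\sigma$ induced on $U\cup Z$, with terminals $Z\cup N$.

Consider a closed disk that is bounded by a cycle of $H$ and contains no terminal. Each component of its intersection with the axis contains a vertex of the cycle. By (i), all vertices of that component lie in $U\setminus N$. So the disk contains no singular point of the corridors $1,\dots,\sigma$. By Lemmas 7 and 8, there is a set $X$ of at most $\delta S$ vertices such that each component of $H-X$ has at most $3S/2$ terminals.

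Delete every chord of a corridor later than $\sigma$ whose interval contains a vertex of $X$. Create the root bag $Z\cup N\cup X$. For each component $D$ of $H-X$, recurse on

$$U'=D\setminus(Z\cup N),\qquad Z'=X\cup(D\cap(Z\cup N)),$$

and attach the result to this bag.

We check the conditions for these calls. Clearly $|Z'|\le2S$. Consider a surviving chord of a corridor later than $\sigma$ with an end in $U'$. By (ii) and the deletion just made, its interval is a path in $H-X$, so it lies in $D$. This gives (ii), because $\beta(U')>\sigma$. All other surviving edges at $U'$ belong to $H$, so (i) holds too. We obtain a tree decomposition with bags of size at most $4S$.

If a call deletes anything, then $\sigma+1$ is a pocket corridor. The weight deleted is at most

$$2|X|\,W_{\sigma+1}\le2\delta\sum_{x\in N}W_{\beta(x)},$$

since each $\beta(x)$ with $x\in N$ is a pocket corridor no later than $\sigma+1$. A vertex belongs to $N$ in at most one call, and a corridor has at most five singular points. So the recursion deletes weight at most $10\delta W$. The total loss is at most $14\delta W=\epsilon W$. □

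### 3.2 The Dynamic Program

Consider $b$ consecutive vehicles, renumbered $1,\dots,b$. For a plan $Y$, let $n_j(Y)$ be the number of its routes below $p_j$. We are given coefficients $\gamma_0,\dots,\gamma_b\ge0$ with $\gamma_0=\gamma_b=0$. The *reward* of $Y$ is

$$\mathrm{rew}(Y)=\sum_{j\text{ served by }Y}w_j\,\gamma_{n_j(Y)} .$$

Extend each route by artificial steps, putting $y_v(t)=0$ for $t=-1,T+1,T+2$. Draw it as the polygonal curve through the points $(t,\ y_v(t)+v/(4b))$. The curves of a plan are disjoint, and they cross levels only at non-integer times. For $1\le v<b$, *region* $v$ is the area between curves $v$ and $v+1$.

Take every possible step of every vehicle, including the artificial steps, and cut its segment at the levels. Each resulting *piece* lies in a single row, meaning within distance $\frac12$ of it. A *state* consists of a piece of a vehicle $v$, a *ceiling* (if $v<b$) and a *floor* (if $v>1$). These are rows, with floor $\le$ row of the piece $\le$ ceiling. The first and last states of a vehicle are its first and last pieces, with ceiling and floor 0. A *rectangle* is a product $(t,t')\times(x,x')$, where $t<t'$ are possible times of level crossings and $x<x'$ are rows.

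A *tile* consists of two states whose pieces can follow each other on a curve. The ceiling and the floor may change only if the junction of the pieces is a level crossing. For each change, the tile also names a rectangle whose vertical extent lies exactly between the old and the new value:

- A falling ceiling or a rising floor *opens* a rectangle whose left side is at the time of the junction.
- A rising ceiling or a falling floor *closes* a rectangle whose right side is at that time.

Rectangles of the ceiling of $v$ and of the floor of $v+1$ belong to region $v$. Suppose a tile crosses level $\ell$ at time $t'$ and closes a rectangle of region $v$. Then it *earns* $\gamma_vw_j$ for every request $j$ such that $\ell_j=\ell$, the point $p_j$ is in the rectangle, and $d_j>t'$.

The *vector* of a tile has one coordinate for each state and one for each pair of a region and a rectangle. It is $-1$ at the tile's first state and $+1$ at its second. It is $+1$ at each rectangle that the tile opens and $-1$ at each rectangle that it closes. A *certificate* is a multiset of tiles whose vectors sum to $-1$ at the first state of each vehicle, $+1$ at the last state of each vehicle, and 0 elsewhere.

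**Lemma 9.** *A certificate describes a plan $Y$ and earns at most $\mathrm{rew}(Y)$.*

*Proof.* The states and tiles form an acyclic network, so the certificate consists of one path for each vehicle. These paths give routes $y_v$, ceilings $\overline y_v$ and floors $\underline y_v$. Each rectangle of a region is opened as often as it is closed. Summing the changes up to time $t$, we get for every point $(t,\ell)$

$$[\underline y_{v+1}(t)>\ell]-[\overline y_v(t)>\ell]=\text{number of rectangles of region }v\text{ that contain }(t,\ell),$$

where brackets denote indicators and rectangles are counted with multiplicity.

The right side is nonnegative, so $y_v\le\overline y_v\le\underline y_{v+1}\le y_{v+1}$. Hence the routes form a plan. The left side is at most 1, and equals 1 only if $y_v(t)<\ell<y_{v+1}(t)$. So a request $j$ is paid at most once, and only in region $n_j(Y)$. If it is paid, a curve crosses $\ell_j$ between times $r_j$ and $d_j$, so it is served. □

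Let $\kappa$ be as in Theorem 2. Call a multiset of tiles *narrow* if its vector sum has $\ell_1$-norm at most $4(\kappa+1)+2b$, and it is either a single tile or the sum of two narrow multisets.

**Lemma 10.** *Every plan $Y$ has a narrow certificate that earns at least $(1-\epsilon)\,\mathrm{rew}(Y)$.*

*Proof.* Intersect each region with the horizontal lines at the levels, and call the resulting segments chords. Both ends of a chord are level crossings of the curves. If $j$ is served and $p_j$ lies in region $v$, add $\gamma_vw_j$ to the weight of the chord through $p_j$. The right end of that chord is the first crossing of $\ell_j$ after $r_j$, so it precedes $d_j$. The total weight of the chords is $\mathrm{rew}(Y)$.

Let strand $J_v$ list the junctions of curve $v$, forward in time for odd $v$ and backward for even $v$. The chords of region $v$ are disjoint segments in a disk, and $J_v,J_{v+1}$ list their ends in order along its boundary. So they are nested or disjoint as intervals. Draw them above the axis for odd $v$ and below it for even $v$. We obtain a ladder, to which we apply Theorem 2.

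We define the ceiling of vehicle $v$ from the pockets of region $v$ that have both ends on curve $v$. At time $t$, consider those whose time interval contains $t$.

- If one of them survives, the ceiling is the row just below the level of the innermost surviving one.
- Otherwise the ceiling is the current row of the vehicle plus the number of these pockets.

The curve crosses downward at the left end of such a pocket and upward at its right end. It meets no rung of region $v$ in between. So the sum in the second case stays constant throughout a pocket, including at its ends.

It follows that the ceiling changes only at ends of surviving chords. At the left end of a surviving pocket it falls to the row just below that pocket. At the right end it returns to its previous value. At the end of a rung it moves with the vehicle across the level of the rung. Define the floors symmetrically.

Each surviving chord now determines a rectangle that contains its interior, is opened at its left end, and is closed at its right end. The closing tile earns the weight of the chord. This gives a certificate with the required earnings.

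The tiles of this certificate are the vertices of the ladder. Apart from the $2b$ first and last states, their vector entries cancel in pairs along edges of the surviving graph. This graph has degree at most 4 and treewidth at most $\kappa$. Root a tree decomposition, and assign each tile to the highest bag that contains it. At each node, from the bottom up, combine the sets built at its children and the tiles assigned to it, one at a time. Every edge leaving an intermediate set has an end in the bag of that node. So at most $4(\kappa+1)$ edges leave the set, and the certificate is narrow. □

**Theorem 3.** *Fix $b$ and $\epsilon$. For any $b$ consecutive vehicles and coefficients $\gamma$ as above, there is a family $\mathcal F$ of pairs $(Y,u)$ with the following properties.*

*(a) Each pair consists of a plan $Y$ and a number $u\le\mathrm{rew}(Y)$.*

*(b) Each plan $Y$ occurs with some $u\ge(1-\epsilon)\,\mathrm{rew}(Y)$.*

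*(c) Given any rational prices $\lambda_j(0),\dots,\lambda_j(b)$, a pair in $\mathcal F$ that maximizes $u-\sum_j\lambda_j(n_j(Y))$ can be found in time $I^{O(\kappa)}$, where $I$ is the size of the input.*

*Proof.* Let $\mathcal F$ consist of the plans and earnings of the narrow certificates. Lemmas 9 and 10 give (a) and (b). Since the routes of a plan are ordered,

$$\lambda_j(n_j(Y))=\lambda_j(0)+\sum_v\big(\lambda_j(v)-\lambda_j(v-1)\big)\,[y_v(r_j)<\ell_j].$$

Charge the $v$th term to the tile of vehicle $v$ at time $r_j$. Up to a constant, the objective is now a sum over tiles.

There are polynomially many tiles and coordinates, and a certificate has at most $b(T+3)(m+1)$ tiles. For each number of tiles up to this bound, and each integer vector of norm at most $4(\kappa+1)+2b$, store a best narrow multiset with that size and sum. Each entry is a single tile or the sum of two entries with fewer tiles. The table has $I^{O(\kappa)}$ entries. □

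## 4 Applications

### 4.1 Multiple Depot Orienteering on a Line

Let $\mathrm{OPT}$ be the optimum of an instance of MDOL of size $I$.

**Lemma 11.** *In time $I^{O(1/\epsilon)}$ we can construct a discrete instance with the same vehicles and requests such that $\mathrm{OPT}'\ge(1-\epsilon)\mathrm{OPT}$. Every discrete route yields a real route from the same depot that serves at least the same requests.*

*Proof.* We may assume that no window starts before time 0. View each request as a segment in the $(t,x)$-plane. As in [3], use the coordinates $t+x$ and $t-x$. A vehicle can travel from $p$ to $p'$, written $p\preceq p'$, exactly when neither coordinate decreases.

The values that a coordinate takes at endpoints of requests are *critical*. The critical values and the open intervals between them are the *classes* of that coordinate. A *grid point* has two critical coordinates.

Assign each request of an optimal solution to one vehicle and one point of service. For each vehicle, divide its sequence of service points greedily into maximal *runs*, where the points of a run share a class in at least one coordinate. The first points $p,p'$ of two consecutive runs have different classes in both coordinates. So some grid point $g$ satisfies $p\preceq g\preceq p'$.

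Among the runs other than the last, choose the lightest residue class of indices modulo $1/\epsilon$. Replace each of its runs by such a grid point. This loses at most an $\epsilon$ fraction of the weight.

For each remaining run, let $\Sigma$ be the closed strip given by its common class. The strip may be a single line. No request has an endpoint in the interior of $\Sigma$. So each request $j$ of the run contains the entire intersection of $\Sigma$ with the line $x=x_j$.

Keep only a point of smallest $x$ and a point of largest $x$ from the run. Process the kept points in order. Move each to the earliest point of its request that lies in its strip and is reachable from its predecessor. Points only move earlier, so the sequence stays feasible. The straight segment between the two points of a run lies in $\Sigma$, and hence meets every request of the run.

Each point of the new route is determined by a depot or a grid point, followed by at most $2/\epsilon$ choices of a request and a strip. So we can list a set $\Gamma$ of $I^{O(1/\epsilon)}$ points that contains all of them. A vehicle stays put after its last point.

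We now list times and positions.

- The times are 0, the endpoints of the windows, the nonnegative times of points of $\Gamma$, and the nonnegative times at which a segment between two points of $\Gamma$ crosses a line $x=x_j$.
- The positions are the depots, the request locations, the positions of the points of $\Gamma$, and the positions of all such segments at the listed times.

Writing each time twice gives $\tau$. Writing each position twice gives $\xi$, so each position has a lower and an upper row. The level $\ell_j$ lies between the two rows of $x_j$. The window of $j$ runs from the first copy of its release time to the second copy of its deadline. Each vehicle starts in the lower row of its depot.

Let each vehicle occupy the lower row of its position at the first copy of a time, and the upper row at the second. If some vehicle is at $x_j$ at a listed time, the number of routes below level $\ell_j$ drops between the two copies. Sorting the routes pointwise preserves these numbers. So it gives a plan that serves all the retained requests.

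Conversely, a discrete route that serves $j$ is at a position at most $x_j$, and at a position at least $x_j$, during the window. Its linear interpolation therefore visits $x_j$ during the window. □

**Theorem 4.** *For every $\epsilon>0$ there is a randomized algorithm for MDOL, with any number of identical vehicles and arbitrary depots, that serves expected weight at least $(1-\epsilon)\mathrm{OPT}$. Its running time is $I^{c(\epsilon)}$, where $c(\epsilon)=2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}$ as $\epsilon\to0$.*

*Proof.* Add dummy vehicles at both ends of the line, too far away to reach any request location by the last deadline. Use at least one at each end, and enough to make $k$ a multiple of $B$. Then apply Lemma 11.

For each team, $\mathrm{val}$ is a reward function in the sense of Section 3.2, with $b\le2B$. Indeed, $a_g$ vanishes at the two extreme heights of a team, except at height 0 for the first team and height $k$ for the last. Because of the dummy vehicles, these two cases never occur at a point $p_j$. So we may take $\gamma_0=\gamma_b=0$.

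Replace the columns of the team LP by the pairs $(Y,u)$ of Theorem 3, with objective coefficient $u$. The optimum drops by a factor of at most $1-\epsilon$. The coefficients of a plan $Y$ in (1) depend only on its team and on $n_j(Y)$. So Theorem 3(c) is an exact separation oracle for the dual. The ellipsoid method [11] gives an optimal solution of polynomial support.

Forgetting the numbers $u$ gives a solution of the team LP of at least the same value. Apply **Laminate** to it. By Lemma 11, Lemma 1 and Theorem 1, the expected weight served is at least

$$(1-\epsilon)(1-8\epsilon)(1-\epsilon)(1-3\epsilon)\,\mathrm{OPT}\ \ge\ (1-13\epsilon)\,\mathrm{OPT}.$$

Since $B$ and $M$ are polynomial in $1/\epsilon$, the running time follows from the bound on $\kappa$. Rescaling $\epsilon$ completes the proof. □

### 4.2 Eligibility Constraints

Suppose now that each request lists the vehicles that may serve it. We use two known results.

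- Let each of $k$ agents have a downward closed family of feasible sets of items, and an $\alpha$-approximation for finding a feasible set of maximum weight under any nonnegative weights. Then the maximum weight of a union of one feasible set per agent has a randomized $(\frac{e}{e-1}\alpha+\epsilon)$-approximation [8].
- It is NP-hard to approximate within $\frac{e}{e-1}-\epsilon$ the maximum total value of an allocation of items to players with explicitly given coverage valuations [12].

**Theorem 5.** *For every fixed $\epsilon>0$, MDOL with eligibility constraints has a randomized polynomial time $(\frac{e}{e-1}+\epsilon)$-approximation, and is NP-hard to approximate within $\frac{e}{e-1}-\epsilon$.*

*Proof.* For one vehicle, keep only its eligible requests and place it between two dummy vehicles. Lemma 11 and Theorem 3, with $\gamma_1=\gamma_2=1$ and zero prices, give a deterministic $(1+O(\epsilon))$-approximation for arbitrary weights. The first result above gives the upper bound.

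For hardness, take an allocation instance. Create a vehicle at depot 0 for each item, and choose a distinct location in $[0,1]$ for each player. For each element of a player's coverage function, create a request at that player's location with window $[1,1]$. Its eligible vehicles are the items that cover the element. At time 1 a vehicle can be at any one of these locations, but not at two. So solutions correspond to allocations of the same value, and the second result applies. □
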